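# Boltzmann entropy of microcanonical channels and a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ noninteracting systems at a given mean energy, Boltzmann's entropy $\log W$ and Gibbs' entropy agree up to $O(\log n)$. We ask whether the same holds for the thermal channels of Faist and Khatri. Here $W$ is the largest number for which some $n$-copy channel, obeying the constraints in expectation on all i.i.d. inputs, has a Choi matrix bounded by $1/W$. We consider strictly feasible constraints in finite dimensions whose optimal inputs have full rank, and find a dichotomy. If the Choi matrix of the thermal channel commutes with the optimal input, the two entropies agree up to $O(\log n)$. Otherwise, Boltzmann's entropy is smaller by $a_1(\kappa n)^{1/3}(1+o(1))$, where $-a_1=-2.338\ldots$ is the first zero of the Airy function and $\kappa$ is an explicit measure of noncommutativity. The same term appears at every Rényi order above one. Channels that attain it have collective fluctuations of order at least $n^{2/3}$. The proof also gives the second-order work cost of preparing correlated copies of a full-rank coherent state with Gibbs-preserving maps.

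## 1. Introduction

There are two standard ways to assign an entropy to $n$ noninteracting copies of a system at a given mean energy. Gibbs' prescription maximizes the von Neumann entropy and returns $nS$, where $S$ is the entropy of the thermal state. Boltzmann's prescription spreads the probability evenly over as many states $W$ as the energy permits. The answers nearly coincide:
$$\log W=nS-O(\log n). \tag{1.1}$$
Equal a priori probabilities therefore cost almost no entropy.

Faist and Khatri [1] extended Gibbs' prescription to quantum channels. Their *thermal channel* $\mathcal T$ maximizes the channel entropy [2, 3] under linear constraints. It comes with an optimal input $\phi$, on which the output is least entropic relative to a reference system. Their microcanonical channel on $n$ copies is also defined by maximizing a von Neumann entropy.

Here we ask what becomes of Boltzmann's prescription. For a classical channel, even spreading over $W$ outputs is expressed by the condition that no transition probability exceeds $1/W$. For a quantum channel, the condition is that the Choi matrix is at most $1/W$. The best $\log W$ is the channel min-entropy [2]. *How large can $W$ be for an $n$-copy channel that obeys the constraints, and does (1.1) survive?*

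We find that (1.1) can fail, for a reason with no classical counterpart. A heuristic argument gives the size of the failure. Flatness confines the entropy production of the channel to a window, of some width $\ell$. Entropy production generates the phase rotation $\phi^{it}$ of the input, so confining it blurs this phase by about $1/\ell$. The window costs an entropy of order $\ell$. Compensating for the blur on $n$ copies costs an entropy of order $n/\ell^2$. The two balance at $\ell\sim n^{1/3}$.

### 1.A. Overview of the main results

All systems are finite-dimensional. Constraints are *regular* if some channel with a positive definite Choi matrix obeys them and all optimal inputs have full rank. An $n$-copy channel is *admissible* if the sample averages of the constraints, as defined in [1], have the prescribed expectation values on every full-rank i.i.d. input. Let $\tau=\mathcal T(\phi_{AR})$, and define $\kappa\ge0$ by
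$$D\big(\phi_R^{it}\,\tau\,\phi_R^{-it}\,\big\|\,\tau\big)=\kappa t^2+O(t^3).$$

**a. The cube-root law.** Our main result determines $W$ to second order.

**Theorem I** (simplified). *For regular constraints, the largest min-entropy of an admissible channel is*
$$\log W=\begin{cases}nS(\mathcal T)-O(\log n)&\text{if }\kappa=0,\\ nS(\mathcal T)-a_1(\kappa n)^{1/3}+o(n^{1/3})&\text{if }\kappa>0.\end{cases}$$
*The same holds for every Rényi channel entropy of order $\alpha>1$.*

The full statement is Theorem 3.2. At order $\alpha=1$ there is no correction. The case $\kappa>0$ already occurs for a partially thermalizing qubit channel (§ 4).

**b. Anomalous fluctuations.** Microcanonical states suppress energy fluctuations. Flat channels are forced to amplify certain other fluctuations (Theorem 3.5).

**Theorem II** (simplified). *For regular constraints with $\kappa>0$, there is an extensive observable with the following property. If admissible channels have min-entropy $nS(\mathcal T)-\Delta_n$ with $\Delta_n=o(n)$, its standard deviation on the input $\phi^{\otimes n}$ is at least $(1.376-o(1))\,n/\Delta_n$.*

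**c. Correlated copies of a coherent state.** Our proofs allow a Gibbs weight on the output. A trivial input system then gives a result about states (Corollary 4.1).

**Corollary III** (simplified). *Let $\rho,\gamma$ be full-rank states that do not commute. Among $n$-partite states with all single-site marginals equal to $\rho$, the least max-relative entropy to $\gamma^{\otimes n}$ is $nD(\rho\|\gamma)+a_1(\kappa n)^{1/3}+o(n^{1/3})$, with an explicit $\kappa>0$.*

**d. Earlier work.** The closest result is due to Sapienza, Cerisola and Roncaglia [4]. They posed the problem of Corollary III for commuting $\rho,\gamma$, obtained an $O(\log n)$ correction, and suggested an extension to coherent states. The cube-root term also differs from the $\sqrt n$ term that arises when $\rho^{\otimes n}$ is approximated globally [5]. Global approximation of channels is the subject of the channel equipartition property [2, 6].

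Faist, Sagawa, Kato, Nagaoka and Brandão [7] showed that nearly equal min- and max-relative entropies suppress coherence. Proposition 3.4 is a sharp quantitative relative of this effect. The Airy constant is known from phase estimation at fixed mean photon number [8, 9], where the same half-line variational problem arises. Filtering a Stinespring dilation by its entropy production is an idea from the universal implementations of Faist, Berta and Brandão [10]. Our filter is much narrower than the typical width $\sqrt n$ and discards most of the norm. It can nevertheless be normalized for all inputs at once, because of the optimality condition for $\phi$ found in [1].

## 2. Preliminaries

### 2.A. States and channels

Let $R\simeq A$ and $|\Phi\rangle=\sum_k|k\rangle_A|k\rangle_R$. A state $\sigma_A$ has the purification $|\sigma\rangle_{AR}=\sigma_A^{1/2}|\Phi\rangle$. A channel $\mathcal N_{A\to B}$ has the Choi matrix $J(\mathcal N)=\mathcal N(\Phi)$. For a single-copy operator $Y$, we write $Y_i$ for $Y$ acting on site $i$, and
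$$Y_{[n]}=\sum_{i=1}^nY_i,\qquad \overline Y=Y_{[n]}/n .$$
Logarithms are natural, and $\|\cdot\|$ is the operator norm.

### 2.B. Entropy measures

Fix a weight $\gamma_B>0$. The setting of Theorems I and II is $\gamma=\mathbb 1$. Let $\pi=\gamma/\operatorname{tr}\gamma$ and $\mathcal R=\operatorname{tr}(\cdot)\,\pi$. The channel entropy is
$$S(\mathcal N)=\min_\sigma S_\sigma(\mathcal N),\qquad S_\sigma(\mathcal N)=-D\big(\mathcal N(\sigma_{AR})\,\|\,\gamma\otimes\sigma_R\big).$$
The function $S_\sigma(\mathcal N)$ is continuous, concave in $\mathcal N$ and convex in $\sigma$ [1, § 3.B]. The weight only adds a bilinear term. The entropy $S$ is additive [2, 11].

For $\alpha\in(1,\infty]$ and $s=1-1/\alpha$, the sandwiched Rényi divergence is
$$D_\alpha(\rho\|\Sigma)=s^{-1}\log\|\rho^{1/2}\Sigma^{-s}\rho^{1/2}\|_\alpha .$$
It is nondecreasing in $\alpha$ and at least $D$ [12]. Replacing $D$ by $D_\alpha$ above defines the Rényi channel entropy $S^{(\alpha)}$. On $n$ copies, the weight is $\gamma^{\otimes n}$ and the minimum runs over all states on $A^n$. We have $S\ge S^{(\alpha)}\ge S^{(\infty)}$ and
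$$S^{(\infty)}(\mathcal E)=\max\{\log W:\ J(\mathcal E)\le W^{-1}\gamma^{\otimes n}\otimes\mathbb 1\}.$$

### 2.C. Thermal channels

Let $\mathcal C$ be the set of channels obeying finitely many constraints $\operatorname{tr}[C^jJ(\mathcal N)]=q_j$, with $C^j_{BR}$ Hermitian. A *thermal channel* maximizes $S$ over $\mathcal C$. An *optimal input* minimizes $\tilde s(\sigma)=\max_{\mathcal N\in\mathcal C}S_\sigma(\mathcal N)$. By the minimax theorem, the pairs $(\mathcal T,\phi)$ consisting of one of each are exactly the saddle points:
$$S_\phi(\mathcal N)\le S_\phi(\mathcal T)\le S_\sigma(\mathcal T)\qquad\text{for all }\mathcal N\in\mathcal C\text{ and all }\sigma. \tag{2.1}$$

**Definition 2.1.** The constraints are *regular* if $J(\mathcal N)>0$ for some $\mathcal N\in\mathcal C$ and every optimal input has full rank.

**Lemma 2.2.** *Regular constraints have a unique saddle point $(\mathcal T,\phi)$, and $J(\mathcal T)>0$.*

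The proof is in Appendix A. From now on the constraints are regular. We set
$$\tau=\mathcal T(\phi_{AR}),\qquad K=\log(\gamma\otimes\phi_R),$$
$$\kappa=\frac12\sum_{a,b}|K_{ab}|^2(\tau_a-\tau_b)(\log\tau_a-\log\tau_b), \tag{2.2}$$
where $\tau_a$ are the eigenvalues of $\tau$ and $K_{ab}$ are matrix elements in its eigenbasis. Thus $\kappa=0$ exactly when $[K,\tau]=0$. For $\gamma=\mathbb 1$, this is the commuting case noted after Proposition 3.4 of [1].

The rotated channels $\mathcal T_v=\gamma^{iv}\,\mathcal T(\phi^{iv}\cdot\phi^{-iv})\,\gamma^{-iv}$ satisfy $\mathcal T_v(\phi_{AR})=e^{ivK}\tau e^{-ivK}$. Let $\ddot{\mathcal T}=\partial_v^2\mathcal T_v|_{v=0}$. Then
$$\frac{d}{d\epsilon}S_\phi(\mathcal T+\epsilon\ddot{\mathcal T})\Big|_{\epsilon=0}=\operatorname{tr}\big([K,[K,\tau]]\,(\log\tau-K)\big)=2\kappa. \tag{2.3}$$

## 3. Boltzmann entropy of a constrained channel

### 3.A. Definition and main theorem

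Let $\mathcal E$ be a channel $A^n\to B^n$. Define a single-copy channel $\mathcal E^{[\sigma]}$ by feeding the input to a uniformly random site, feeding $\sigma$ to all other sites, and keeping the output of the chosen site. For full-rank $\sigma$, the observables $H^{j,\sigma}=\sigma_R^{-1/2}C^j\sigma_R^{-1/2}$ of [1] obey
$$\operatorname{tr}\big[\overline{H^{j,\sigma}}\,\mathcal E(\sigma_{AR}^{\otimes n})\big]=\operatorname{tr}\big[C^jJ(\mathcal E^{[\sigma]})\big].$$

**Definition 3.1.** The channel $\mathcal E$ is *admissible* if $\mathcal E^{[\sigma]}\in\mathcal C$ for all $\sigma$. Its *deficit* at order $\alpha$ is $\Delta^{(\alpha)}(\mathcal E)=nS(\mathcal T)-S^{(\alpha)}(\mathcal E)$.

**Theorem 3.2** (Cube-root law). *Let the constraints be regular and let $\alpha\in(1,\infty]$.*

1. *If $\kappa>0$, the least deficit of an admissible $n$-copy channel is $a_1(\kappa n)^{1/3}+o(n^{1/3})$.*
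2. *If $\kappa=0$, the least deficit is nonnegative and $O(\log n)$.*
3. *In both cases, these asymptotics are attained for all $\alpha$ by one sequence of permutation-covariant channels $\Omega_n$. There are $\mathcal T^{(n)}\in\mathcal C$, converging to $\mathcal T$, such that*
$$\Omega_n^\dagger(Y_i)=\mathcal T^{(n)\dagger}(Y)_i\qquad\text{for all $Y$ and all $i$.}$$
*For $Y$ acting on two sites, $\|\Omega_n^\dagger(Y)-(\mathcal T^{(n)\dagger})^{\otimes2}(Y)\|=O(n^{-2/3}\|Y\|)$.*

By part 3, each site undergoes exactly $\mathcal T^{(n)}$, whatever enters the other sites. The variance of $\overline{H^{j,\sigma}}$ is $O(n^{-2/3}\|H^{j,\sigma}\|^2)$. So $\Omega_n$ also has sharp constraint statistics on every full-rank i.i.d. input, the feature that characterizes microcanonical channels in [1].

We prove the lower bound on the deficit in this section and construct $\Omega_n$ in § 5.

### 3.B. An uncertainty relation between flatness and phase

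Let $c_\delta(x)$ be the point of $[-\delta,\delta]$ closest to $x$. The following lemma is proved in Appendix A.

**Lemma 3.3.** *Let $Y$ be Hermitian with $\operatorname{tr}\tau Y=0$, and let $\nu>\int_0^1\operatorname{tr}(\tau^tY\tau^{1-t}Y)\,dt$. There is $\delta>0$ such that, for all $n$ and all states $\rho$ on $(BR)^n$,*
$$\sqrt{\operatorname{tr}\rho\,c_\delta(\overline Y)^2}\le\sqrt{2\nu D(\rho\|\tau^{\otimes n})/n}+\|Y\|/\sqrt n .$$

**Proposition 3.4** (Uncertainty relation). *Let $\Theta$ be Hermitian with $\operatorname{tr}(\tau\,i[K,\Theta])=1$. Let $\rho_n$ be states with $D(\rho_n\|\tau^{\otimes n})=o(n)$, let $\alpha\in(1,\infty]$, and set*
$$\Lambda_n=D_\alpha(\rho_n\|e^{K_{[n]}})-D(\rho_n\|e^{K_{[n]}}).$$
*For every $\delta>0$, every sequence $\ell_n\to\infty$ and every bounded real sequence $m_n$,*
$$\liminf_{n\to\infty}\Big[\frac{\Lambda_n}{\ell_n}+\ell_n^2\operatorname{tr}\rho_n\,c_\delta(\overline\Theta-m_n)^2\Big]\ge a_1 .$$

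*Proof.* Both terms are nonnegative, so we may pass to a subsequence on which both are bounded. Drop the index $n$ and put $P=\overline\Theta-m$.

We work in Hilbert–Schmidt space, where observables act by left multiplication. Brackets $\langle\cdot\rangle$ denote expectations in the unit vector $\psi=\rho^{1/2}$. Let $r=D_\alpha(\rho\|e^{K_{[n]}})$ and define the self-adjoint operator
$$X(\cdot)=(r+K_{[n]})(\cdot)-(\cdot)\log\rho,$$
with $\log\rho$ set to zero on the kernel of $\rho$. Up to a sign and a shift, $X$ is the log-likelihood variable of Nussbaum and Szkoła [13]. Its mean is $\langle X\rangle=\Lambda$.

*Step 1: $X$ is almost nonnegative.* With $s=1-1/\alpha$, Hölder's inequality gives (cf. [14])
$$\langle e^{-sX}\rangle=e^{-sr}\operatorname{tr}\big[\rho^s\,\rho^{1/2}e^{-sK_{[n]}}\rho^{1/2}\big]\le1 .$$
Hence $\Pr[X<-t]\le e^{-st}$, and the positive part obeys $\langle X_+\rangle\le\Lambda+1/s$.

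*Step 2: a test function.* Fix $\varepsilon>0$. There is a real function $h$, with $h,h',h''$ bounded, such that
$$h'(x)-h(x)^2+x\ge a_1-2\varepsilon\qquad\text{for }x\ge-\varepsilon/2. \tag{3.1}$$
To construct it, let $a=a_1-\varepsilon$ and $h_0(x)=-\mathrm{Ai}'(x-a)/\mathrm{Ai}(x-a)$. This function is smooth for $x>-\varepsilon$ and satisfies $h_0'-h_0^2+x=a$. The expansion
$$-\mathrm{Ai}'(z)/\mathrm{Ai}(z)=\sqrt z+\frac1{4z}+O(z^{-5/2})$$
shows that $h_0>0$ and $0<h_0'\le\varepsilon$ on some half-line $[x_0,\infty)$.

Set $h=h_0$ on $[-\varepsilon/2,x_0]$. Beyond $x_0$, let $h'$ be $h_0'$ times a smooth cutoff that decreases from $1$ to $0$ on $[x_0,x_0+1]$. There $0<h\le h_0$ and $h'\ge0$, so
$$h'-h^2+x\ge x-h_0^2=a-h_0'\ge a-\varepsilon .$$
Finally, extend $h$ smoothly to the left so that it is eventually constant.

*Step 3: the commutator.* Decompose $\Theta=\sum_\omega\Theta_\omega$ with $[K,\Theta_\omega]=\omega\Theta_\omega$. Then $X\overline{\Theta_\omega}=\overline{\Theta_\omega}(X+\omega)$. For $\hat h=h(X/\ell)$, Taylor's theorem gives, in operator norm,
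$$i\ell\,[\hat h,P]=\overline{i[K,\Theta]}\;h'(X/\ell)+O(1/\ell). \tag{3.2}$$
Apply Lemma 3.3 to $Y=i[K,\Theta]-1$. Since $\overline Y$ is bounded, we get $\|\overline Y\psi\|\to0$. Therefore
$$\langle h'(X/\ell)\rangle\le2\ell\,|\langle\hat h\psi,P\psi\rangle|+o(1).$$

Write $P=c_\delta(P)+Pg(P)P$ with $|g|\le1/\delta$. By assumption $\|c_\delta(P)\psi\|=O(1/\ell)$. As $P$ is bounded, also $\|P\psi\|=O(1/\ell)$, and then $\|P\hat h\psi\|=O(1/\ell)$ by (3.2). The term $Pg(P)P$ thus contributes $O(1/\ell)$. For the other term we use
$$2\ell\,|\langle\hat h\psi,c_\delta(P)\psi\rangle|\le\langle\hat h^2\rangle+\ell^2\|c_\delta(P)\psi\|^2 .$$
Together with (3.1) and Step 1, this yields
$$\ell^2\|c_\delta(P)\psi\|^2\ge\big\langle(h'-h^2)(X/\ell)\big\rangle-o(1)\ge a_1-2\varepsilon-\Lambda/\ell-o(1).$$
Let $\varepsilon\to0$. ∎

### 3.C. Lower bound on the deficit

Let $\mathcal E_n$ be admissible. Put $\rho_n=\mathcal E_n(\phi_{AR}^{\otimes n})$ and $I_n=D(\rho_n\|\tau^{\otimes n})$. Since $J(\mathcal T)>0$, the derivative of $S_\phi$ at $\mathcal T$ vanishes along $\mathcal C$:
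$$\operatorname{tr}\big[(\mathcal N(\phi_{AR})-\tau)(K-\log\tau)\big]=0\qquad\text{for all }\mathcal N\in\mathcal C.$$
Taking $\mathcal N=\mathcal E_n^{[\phi]}$ gives $\operatorname{tr}[\rho_n(K-\log\tau)_{[n]}]=nS(\mathcal T)$, that is,
$$D(\rho_n\|e^{K_{[n]}})=I_n-nS(\mathcal T).$$
In particular, the largest ordinary channel entropy of an admissible channel is exactly $nS(\mathcal T)$, attained by $\mathcal T^{\otimes n}$. For $\alpha>1$ we obtain
$$\Delta^{(\alpha)}(\mathcal E_n)\ge\Lambda_n+I_n\ge0. \tag{3.3}$$

Suppose now that $\kappa>0$, and define the *phase observable*
$$\Theta=\frac{i[\log\tau,K]}{2\kappa}.$$
A computation in the eigenbasis of $\tau$ gives
$$\operatorname{tr}\tau\Theta=0,\qquad\operatorname{tr}(\tau\,i[K,\Theta])=1,\qquad\int_0^1\operatorname{tr}(\tau^t\Theta\tau^{1-t}\Theta)\,dt=\frac1{2\kappa}.$$

*Proof of the lower bound in Theorem 3.2.* The case $\kappa=0$ is (3.3). For $\kappa>0$, it suffices to treat subsequences with deficit $O(n^{1/3})$. Let $\ell=(\kappa n)^{1/3}$. Lemma 3.3 with $\nu=(1+\varepsilon)/(2\kappa)$ provides $\delta$ such that
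$$\ell^2\operatorname{tr}\rho_n\,c_\delta(\overline\Theta)^2\le(1+\varepsilon)I_n/\ell+o(1).$$
Proposition 3.4 with $m_n=0$ then gives $\Lambda_n+(1+\varepsilon)I_n\ge(a_1-o(1))\ell$. Use (3.3) and let $\varepsilon\to0$. ∎

This proof uses the constraints on the single input $\phi^{\otimes n}$ only.

**Theorem 3.5** (Anomalous fluctuations). *Let the constraints be regular with $\kappa>0$, and let $\alpha\in(1,\infty]$. Let $\mathcal E_n$ be admissible with $\Delta_n=\Delta^{(\alpha)}(\mathcal E_n)=o(n)$. The standard deviation of $\Theta_{[n]}$ in the state $\mathcal E_n(\phi_{AR}^{\otimes n})$ is at least*
$$\big(2(a_1/3)^{3/2}-o(1)\big)\,\frac n{\Delta_n}.$$

*Proof.* We have just shown that $\Delta_n\to\infty$, and $I_n=o(n)$ by (3.3). Apply Proposition 3.4 with $m_n=\operatorname{tr}\rho_n\overline\Theta$, $\delta=2\|\Theta\|$ and $\ell_n=3\Delta_n/(2a_1)$. Since $\Lambda_n/\ell_n\le2a_1/3$, we get $\ell_n^2\operatorname{Var}(\overline\Theta)\ge a_1/3-o(1)$. ∎

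Optimal channels thus have fluctuations of order at least $n^{2/3}$. Conversely, keeping fluctuations at the canonical size $\sqrt n$ costs a deficit of order at least $\sqrt n$.

## 4. Examples

### 4.A. Symmetric constraints

Let $\gamma=\mathbb 1$. By Lemma 2.2, the saddle point of regular constraints inherits their symmetries under input and output unitaries. For regular Pauli-covariant constraints, $\phi$ is therefore maximally mixed. For regular classical constraints, $\phi$ and $J(\mathcal T)$ are diagonal. In both cases $\kappa=0$, and (1.1) holds.

### 4.B. Partial thermalization of a qubit

Let $\gamma=\mathbb 1$ and
$$\mathcal T=(1-p)\,\mathrm{id}+p\operatorname{tr}(\cdot)\,\varrho ,$$
where $\varrho>0$ is a qubit state other than $\mathbb 1/2$. Impose constraints that determine $\mathcal T$ completely. For small $p>0$ we have $S(\mathcal T)<0$, whereas $\tilde s\ge0$ on pure inputs. So the constraints are regular.

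The linear map $\mathcal T$ is injective, so $\kappa=0$ would force $\phi=\mathbb 1/2$. The optimality condition (5.1) below would then give $\operatorname{tr}_B(J\log J)\propto\mathbb 1$ for $J=J(\mathcal T)$. However, first-order perturbation theory gives
$$\operatorname{tr}_B(J\log J)=(\log2)\,\mathbb 1+p\log p\,\big(\tfrac54\mathbb 1-\varrho^t\big)+O(p).$$
Hence $\kappa>0$ for all small $p>0$.

### 4.C. Work cost of correlated copies

Let $A$ be trivial, let $\gamma$ be a Gibbs state, and let the constraints fix the output state. Theorem 3.2 becomes the following.

**Corollary 4.1.** *Let $\rho,\gamma$ be full-rank states and let $\alpha\in(1,\infty]$. Define $\kappa$ by (2.2) with $\tau=\rho$ and $K=\log\gamma$. Consider the minimum of $D_\alpha(\rho_n\|\gamma^{\otimes n})$ over states whose single-site marginals all equal $\rho$. It is*
$$nD(\rho\|\gamma)+a_1(\kappa n)^{1/3}+o(n^{1/3})$$
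*if $[\rho,\gamma]\ne0$, and $nD(\rho\|\gamma)+O(\log n)$ otherwise.*

For $\alpha=\infty$, this is the exact deterministic work of formation with Gibbs-preserving maps, in units of $k_BT$ [15]. The commuting case recovers the rate found in [4]. For a qubit with energy gap $E$, whose Bloch vector has length $r<1$ and polar angle $\vartheta$,
$$\kappa=\frac{(\beta E\sin\vartheta)^2}{4}\;r\log\frac{1+r}{1-r}.$$

## 5. Construction of an optimal microcanonical channel

We first filter a Stinespring dilation to obtain a channel with large min-entropy. We then compute its marginals and correct them exactly. If $\mathcal T=\mathcal R$, then $\kappa=0$ and $\Omega_n=\mathcal R^{\otimes n}$ has zero deficit. We assume $\mathcal T\ne\mathcal R$ from now on.

### 5.A. Entropy production of a dilation

Let $\mathcal N$ be a channel and let $\xi$ minimize $\sigma\mapsto S_\sigma(\mathcal N)$. Both may depend on $n$, but we require $(\mathcal N,\xi)\to(\mathcal T,\phi)$. All estimates below hold uniformly for large $n$.

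Let $V:A\to BE$ be the dilation obtained from the canonical purification of $J(\mathcal N)$. Then $d_E=d_Ad_B$ and $\omega_E=\operatorname{tr}_BV\xi V^\dagger>0$. Define
$$L=\log\gamma_B-\log\omega_E,\qquad Z=S(\mathcal N)-\log\xi_A .$$
We have $S_\sigma(\mathcal N)=S(\operatorname{tr}_BV\sigma V^\dagger)-S(\sigma)+\operatorname{tr}[\mathcal N(\sigma)\log\gamma]$. Stationarity at the full-rank state $\xi$ gives the optimality condition of [1, Theorem 3.2] in the form
$$V^\dagger LV=Z. \tag{5.1}$$
Thus the difference between $L$ on the output and $Z$ on the input has mean zero for *every* input. Its second moment is
$$\Gamma=(LV-VZ)^\dagger(LV-VZ)=V^\dagger L^2V-Z^2 .$$

**Lemma 5.1.** *For $(\mathcal N,\xi)=(\mathcal T,\phi)$ with $\mathcal T\ne\mathcal R$, we have $\Gamma>0$.*

The proof is in Appendix A. By continuity, we can fix $g,\theta>0$ and $r<1$ with $e^{4\theta}\|\mathbb 1-\Gamma/g\|\le r$ for all large $n$.

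### 5.B. Locality norms

For a set of sites $I$, let $\mathrm w(I)=\min(e^{\theta|I|},n)$. For an operator $X$ on $A^n$ and $p\in\{2,3,4\}$, define
$$\|X\|_{(p)}=\inf\Big\{\sum_I\mathrm w(I)^p\|X_I\|\ :\ X=\sum_IX_I,\ \ X_I\text{ acts only on }I\Big\}.$$
We write $O_p(\cdot)$ for an error bounded in this norm. Three properties are needed.

- **(N1)** The norm is submultiplicative and obeys $\|X\|\le\|X\|_{(p)}\le n^p\|X\|$. It is invariant under adjoints, permutations, and conjugation by product unitaries.
- **(N2)** $\|[Z_{[n]},X]\|_{(p)}\le C\|X\|_{(p+1)}$.
- **(N3)** If $X$ is permutation invariant and $Y$ acts on at most two sites, then $\|[X,Y]\|_{(p)}\le C\|Y\|\,\|X\|_{(p+1)}/n$.

Submultiplicativity follows from $\mathrm w(I\cup I')\le\mathrm w(I)\mathrm w(I')$. Property (N2) follows from $|I|\le C\,\mathrm w(I)$. For (N3), average a decomposition of $X$ over permutations. At most a fraction $2|I|/n$ of the images of $I$ meet the support of $Y$.

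Since $\|\mathbb 1-\overline\Gamma/g\|_{(4)}\le r$, the binomial series of $\overline\Gamma^{1/4}$ around $g$ converges geometrically in this norm. Truncating it at degree $O(\log n)$ gives a real polynomial $G$ in $\overline\Gamma$ with
$$G=\overline\Gamma^{1/4}+O_4(1/n),\qquad\big\|e^{Z_{[n]}/2}\,G\,e^{-Z_{[n]}/2}\big\|\le\operatorname{poly}(n). \tag{5.2}$$
The second bound holds because the conjugation turns $\overline\Gamma$ into the bounded operator $\overline{e^{Z/2}\Gamma e^{-Z/2}}$.

### 5.C. The filtered channel

We use a real filter $F(x)=\int\hat F(t)e^{itx}dt$ with $\int F^2=1$, of one of two kinds.

- *Wide filter* (for $\kappa>0$). Fix a real $f\in C_c^\infty(0,\infty)$ with $\int f^2=1$. Let $\bar x=\int xf^2$ and $\zeta=\int f'^2$. Set $\ell=n^{1/3}$ and $F(x)=\ell^{-1/2}f(\bar x+x/\ell)$, so that $\int xF^2=0$.
- *Narrow filter* (for $\kappa=0$). Set $\ell=\lceil C\log n\rceil$ with $C$ large, $\bar x=1$, and $\hat F(t)\propto(\sin t/t)^\ell$. Then $F$ is even and supported in $[-\ell,\ell]$.

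In both cases $F$ is bounded uniformly in $n$ and vanishes for $x<-\bar x\ell$. Let $\Pi^L_l$ and $\Pi^Z_z$ be the spectral projectors of $L_{[n]}$ and $Z_{[n]}$. Define
$$U=(2\pi n)^{1/4}\sum_{l,z}F(l-z)\;\Pi^L_l\,V^{\otimes n}G\,\Pi^Z_z,\qquad M=U^\dagger U,$$
and the permutation-covariant channel
$$\mathcal F=\operatorname{tr}_{E^n}\big[UM^{-1/2}(\cdot)M^{-1/2}U^\dagger\big].$$
The factor $G$ compensates for the input-dependent probability of passing the filter. Let $\mathcal N_v=\gamma^{iv}\mathcal N(\xi^{iv}\cdot\xi^{-iv})\gamma^{-iv}$.

**Proposition 5.2** (Marginals). *We have $M=\mathbb 1+O_3(\ell/\sqrt n)$, so $\mathcal F$ is well defined for large $n$. Let $Y$ act on $k\le2$ output sites, with $\|Y\|\le1$.*

1. *For the wide filter, with $\epsilon_n=\zeta/(2\ell^2)$,*
$$\mathcal F^\dagger(Y)=(1+\epsilon_n\partial_v^2)\,(\mathcal N_v^\dagger)^{\otimes k}(Y)\big|_{v=0}+O_2(n^{-5/6}).$$
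2. *For the narrow filter, if $\kappa=0$ and $(\mathcal N,\xi)=(\mathcal T,\phi)$, then $\mathcal F^\dagger(Y)=(\mathcal T^\dagger)^{\otimes k}(Y)+O_2(1/n)$.*

The proof is in Appendix B. To leading order, the filter adds a weak dephasing that does not depend on the inputs of the other sites.

**Proposition 5.3** (Min-entropy). $S^{(\infty)}(\mathcal F)\ge nS(\mathcal N)-\bar x\ell-O(\log n)$.

*Proof.* For $X:A^n\to B^nE^n$, define the norm
$$\|X\|_E=\|\operatorname{tr}_{B^n}XX^\dagger\|^{1/2}=\max_{\|e\|=1}\|\langle e|_{E^n}X\|_2 .$$
It obeys $\|(X_B\otimes X_E)XX_A\|_E\le\|X_B\|\,\|X_E\|\,\|X_A\|\,\|X\|_E$. The two marginals of a bipartite vector have the same largest eigenvalue, so
$$e^{-S^{(\infty)}(\mathcal F)/2}=\|(\gamma^{-1/2})^{\otimes n}UM^{-1/2}\|_E\le2\,\|(\gamma^{-1/2})^{\otimes n}U\|_E .$$

Let $\tilde V=\omega^{-1/2}V\xi^{1/2}$. Then $\operatorname{tr}_B\tilde V\tilde V^\dagger=\mathbb 1$, so $\|\tilde V^{\otimes n}\|_E=1$. Also $\gamma^{-1/2}V=e^{-S(\mathcal N)/2}e^{-L/2}\tilde Ve^{Z/2}$. Writing $G'$ for the conjugated operator in (5.2), we obtain
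$$(\gamma^{-1/2})^{\otimes n}U=(2\pi n)^{1/4}e^{-nS(\mathcal N)/2}\sum_{l,z}F(l-z)\,e^{-(l-z)/2}\;\Pi^L_l\,\tilde V^{\otimes n}G'\,\Pi^Z_z .$$
There are polynomially many terms. Each $\Pi^L_l$ is a sum of polynomially many products of projectors on $B^n$ and $E^n$. On the support of $F$ we have $e^{-(l-z)/2}\le e^{\bar x\ell/2}$. The triangle inequality completes the proof. ∎

### 5.D. Exact correction of the marginals

The remaining error is a function of the unknown inputs. We cancel it using an unbiased estimator, in the spirit of a Bernoulli factory [16].

**Lemma 5.4.** *Let $\mathcal T'$ be channels, depending on $n$, that converge to $\mathcal T$. Let $\mathcal F$ be permutation-covariant $n$-copy channels such that, for $\|Y\|\le1$,*
$$\mathcal F^\dagger(Y_1)=\mathcal T'^\dagger(Y)_1+O_2(\eta_n),\qquad\eta_n\to0 .$$
*There is a constant $C$ for which the following holds whenever $n$ is large and $C(n\eta_n+\log n)\le m\le n$. Some permutation-covariant channel $\Omega$ on $N=n+m$ sites satisfies*
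$$\Omega^\dagger(Y_i)=\mathcal T'^\dagger(Y)_i,\qquad S^{(\infty)}(\Omega)\ge S^{(\infty)}(\mathcal F)-O(m).$$
*Its two-site deviation from $\mathcal T'^{\otimes2}$ exceeds that of $\mathcal F$ by at most $O(m/N)$.*

*Proof.* Fix a basis $\mathcal B_1,\dots,\mathcal B_d$ of the real space of Hermiticity-preserving maps $A\to B$ with traceless outputs. Expand
$$\mathcal F^\dagger(Y_1)-\mathcal T'^\dagger(Y)_1=\sum_\mu\mathcal B_\mu^\dagger(Y)\otimes X_\mu ,$$
with Hermitian $X_\mu$ on sites $2,\dots,n$. Each $X_\mu$ is a fixed linear combination of matrix elements, on site 1, of finitely many such errors. Hence $X_\mu=O_2(\eta_n)$.

Let $k_0=\lceil\theta^{-1}\log n\rceil$, and take a nearly optimal decomposition of $X_\mu$ into Hermitian terms. Move every term with $|I|\le k_0$ onto one fixed set of $k_0$ sites. This does not change expectations in i.i.d. states. Therefore, for all $\sigma$,
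$$\operatorname{tr}(X_\mu\sigma^{\otimes(n-1)})=\operatorname{tr}(X'_\mu\sigma^{\otimes k_0})+\operatorname{tr}(X''_\mu\sigma^{\otimes(n-1)}),$$
where $\|X'_\mu\|=O(\eta_n)$ and $\|X''_\mu\|=O(\eta_n/n^2)$.

Choose $\mu$ uniformly, measure $X'_\mu$, and from the outcome $x$ form the random map $\mathcal B'=d\,x\,\mathcal B_\mu$. Define $\mathcal B''$ from $X''_\mu$ in the same way. Then
$$\mathcal F^{[\sigma]}=\mathcal T'+\mathbb E_\sigma\mathcal B'+\mathbb E_\sigma\mathcal B'' .$$

The channel $\Omega$ assigns roles to the sites uniformly at random and runs one of two branches.

1. With probability $1-1/N$, it applies $\mathcal F$ to $n$ sites. It uses $k_0$ further sites to sample $\mathcal B'$ and outputs $\pi$ on them. To each remaining site it applies
$$\mathcal T'+\frac{(k_0+1)(\mathcal T'-\mathcal R)-n\mathcal B'}{m-k_0}.$$
2. With probability $1/N$, it uses $n-1$ sites to sample $\mathcal B''$. It applies $\mathcal T'-(N-1)n\mathcal B''$ to one other site and outputs $\pi$ everywhere else.

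All these maps are channels when $C$ and $n$ are large, because $J(\mathcal T)>0$.

Put $\mathcal D_\sigma=\mathcal T'-\mathcal R+n\,\mathbb E_\sigma\mathcal B''$. With $\sigma$ on the other sites, the $N$ single-site channels sum to $N\mathcal T'+\mathcal D_\sigma$ in the first branch. They sum to $N\mathcal T'-(N-1)\mathcal D_\sigma$ in the second. Thus $\Omega^{[\sigma]}=\mathcal T'$ for every $\sigma$. The operator $\Omega^\dagger(Y_1)$ is invariant under permutations of the other sites, and the states $\sigma^{\otimes(N-1)}$ span the invariant operators there. It follows that $\Omega^\dagger(Y_1)=\mathcal T'^\dagger(Y)_1$.

A channel with output dimension $d'$ has Choi matrix at most $d'\,\mathbb 1$. The first branch therefore has min-entropy at least $S^{(\infty)}(\mathcal F)-O(m)$. The second has min-entropy at least $N\log\operatorname{tr}\gamma-O(1)$. This also suffices, since $S^{(\infty)}(\mathcal F)\le n\log\operatorname{tr}\gamma$. Lower bounds on $S^{(\infty)}$ are preserved by mixing.

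Finally, two given sites are both processed by $\mathcal F$ except with probability $O(m/N)$. ∎

### 5.E. Proof of Theorem 3.2

It remains to construct $\Omega_n$. Given a total size $N$, we apply Lemma 5.4 with the largest $n$ for which $m=N-n\ge C(n\eta_n+\log n)$. By maximality, $m\le1+C((n+1)\eta_{n+1}+\log(n+1))$.

*Case $\kappa=0$.* Take $(\mathcal N,\xi)=(\mathcal T,\phi)$ and the narrow filter. Lemma 5.4 applies with $\mathcal T'=\mathcal T$, $\eta_n=1/n$ and $m=O(\log N)$. By Proposition 5.3, the deficit is $O(\log N)$. The two-site deviation is $O(N^{-1}\log N)$.

*Case $\kappa>0$.* Take a wide filter. We compensate for its dephasing in advance. Let $(\mathcal N,\xi)$ be a saddle point for the shifted constraint values
$$q_j-\epsilon_n\operatorname{tr}[C^jJ(\ddot{\mathcal T})].$$
For every $\mathcal N_0\in\mathcal C$ with $J(\mathcal N_0)>0$, the map $\mathcal N_0-\epsilon_n\ddot{\mathcal T}$ is eventually a channel obeying the shifted constraints. Such $\mathcal N_0$ are dense in $\mathcal C$. Hence every limit point of $(\mathcal N,\xi)$ satisfies (2.1), and Lemma 2.2 gives $(\mathcal N,\xi)\to(\mathcal T,\phi)$.

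By the saddle point property and (2.3),
$$S(\mathcal N)\ge S_\xi(\mathcal T-\epsilon_n\ddot{\mathcal T})=S_\xi(\mathcal T)-(2\kappa+o(1))\epsilon_n\ge S(\mathcal T)-(2\kappa+o(1))\epsilon_n .$$

For large $n$, the map $\mathcal T'=\mathcal N+\epsilon_n\ddot{\mathcal T}$ belongs to $\mathcal C$. Since $\partial_v^2\mathcal N_v|_{v=0}\to\ddot{\mathcal T}$, Proposition 5.2 verifies the hypothesis of Lemma 5.4 with $\eta_n=o(n^{-2/3})$. Thus $m=o(N^{1/3})$. With Proposition 5.3, we obtain an admissible channel with
$$\Delta^{(\alpha)}(\Omega_N)\le\Delta^{(\infty)}(\Omega_N)\le\big(\bar x+\kappa\zeta+o(1)\big)N^{1/3}.$$
The coefficient is
$$\bar x+\kappa\zeta=\int_0^\infty\big(xf^2+\kappa f'^2\big)\,dx .$$
Its infimum over $f$ is the lowest Dirichlet eigenvalue of $-\kappa\,\partial_x^2+x$ on the half-line. This eigenvalue is $a_1\kappa^{1/3}$, with eigenfunction $\mathrm{Ai}(\kappa^{-1/3}x-a_1)$.

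The two-site deviation is at most $(C'\zeta+o(1))N^{-2/3}$, with $C'$ independent of $f$. Moreover, $\zeta$ stays bounded along a minimizing sequence of functions $f$. Letting $f$ move along such a sequence slowly enough with $N$ proves all remaining claims. ∎

## 6. Discussion

For states at a given energy, equal a priori probabilities and maximum entropy are interchangeable up to logarithmic terms. For channels with regular constraints, this is true exactly when $\kappa=0$. Otherwise, flatness blurs the phase of the optimal input. The blur lowers the entropy at order $n^{1/3}$ and raises the fluctuations to order $n^{2/3}$.

The results have three limitations.

- We do not treat rank-deficient optimal inputs, such as those of the energy-conserving examples in [1]. The identity (5.1) is then unavailable on the full input space, and our filter need not be normalizable.
- We fix expectation values exactly, whereas [1] defines microcanonical channels through a test with a tolerance. A tolerance much larger than $n^{-2/3}$ can shift the entropy by more than the effect studied here. We prove variance bounds for $\Omega_n$, but no exponential tail bounds.
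- For $\kappa=0$ we prove only the upper bound $O(\log n)$ on the deficit, which can be zero. For $\kappa>0$ we do not determine the term after $n^{1/3}$.

The cube-root term is absent at $\alpha=1$ and has the same coefficient for all fixed $\alpha>1$. Step 1 of Proposition 3.4 suggests a crossover at $\alpha-1\sim n^{-1/3}$, which we leave open.

## Appendix A: Auxiliary lemmas

*Proof of Lemma 2.2.* Let $\phi$ be an optimal input. It has full rank, so $S_\phi$ is strictly concave on $\mathcal C$, and the thermal channel is unique by (2.1). The von Neumann entropy has infinite slope at a singular state in the direction of a positive definite one. Strict feasibility therefore gives $J(\mathcal T)>0$ (see [1, Appendix B.1]).

Suppose that $\phi_0\ne\phi_1$ are both optimal. By convexity, so is $\phi_t=(1-t)\phi_0+t\phi_1$ for $t\in[0,1]$. For $\mathcal N\in\mathcal C$, consider the functions
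$$t\mapsto S_{\phi_t}(\mathcal T),\qquad t\mapsto\partial_\lambda S_{\phi_t}\big(\mathcal T+\lambda(\mathcal N-\mathcal T)\big)\big|_{\lambda=0}.$$
They are real-analytic on the bounded open interval where $\phi_t>0$. On $[0,1]$ they equal $S(\mathcal T)$ and $0$, so they do so on the whole interval. Concavity in the channel gives $\tilde s(\phi_t)=S(\mathcal T)$ there. By continuity, an endpoint is a rank-deficient optimal input. This contradicts regularity. ∎

*Proof of Lemma 3.3.* The function $\lambda\mapsto\log\operatorname{tr}e^{\log\tau+\lambda Y}$ vanishes to first order at $0$, and its second derivative there is less than $\nu$. It is thus at most $\nu\lambda^2/2$ on some interval $|\lambda|\le\lambda_0$. The Gibbs variational principle gives $D(\sigma\|\tau)\ge j(\operatorname{tr}\sigma Y)$ for all states $\sigma$, where
$$j(x)=\max_{|\lambda|\le\lambda_0}\big(\lambda x-\nu\lambda^2/2\big)\ge\frac{c_\delta(x)^2}{2\nu},\qquad\delta=\nu\lambda_0 .$$

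We now use a standard conditioning argument (cf. [17]). Measure $Y$ on each site in turn, with outcomes $y_i$, and let $x_i=\mathbb E[y_i\,|\,y_1,\dots,y_{i-1}]$. Denote the averages over sites by $y$ and $x$. The chain rule, data processing and convexity of $j$ give
$$D(\rho\|\tau^{\otimes n})=\sum_iD(\rho_{1\ldots i}\|\rho_{1\ldots i-1}\otimes\tau)\ge\sum_i\mathbb E\,j(x_i)\ge\frac n{2\nu}\,\mathbb E\,c_\delta(x)^2 .$$
The variables $y_i-x_i$ are martingale differences, so $\mathbb E(y-x)^2\le\|Y\|^2/n$. The average $y$ is distributed as $\overline Y$, and $c_\delta$ is 1-Lipschitz. The claim follows from the triangle inequality in $L^2$. ∎

*Proof of Lemma 5.1.* Write $S=S(\mathcal T)$ and $|\psi\rangle=V|\phi\rangle_{AR}$. The Schmidt decomposition gives $\log\omega_E|\psi\rangle=\log\tau_{BR}|\psi\rangle$, so
$$(LV-VZ)|\phi\rangle_{AR}=(K-\log\tau-S)|\psi\rangle .$$
Suppose that $LV-VZ$ has a nonzero kernel vector. Since $\phi>0$, this vector is proportional to $\langle e|_R|\phi\rangle_{AR}$ for some unit vector $e$. Since $\tau>0$, it follows that $\langle e|_R(K-\log\tau-S)=0$. Taking the expectation in $\pi\otimes|e\rangle\langle e|$ gives
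$$D\big(\pi\otimes|e\rangle\langle e|\,\big\|\,\tau\big)=D\big(|e\rangle\langle e|\,\big\|\,\phi_R\big)+S-\log\operatorname{tr}\gamma .$$
Data processing yields $S\ge\log\operatorname{tr}\gamma$. But $S=\log\operatorname{tr}\gamma-D(\tau\|\pi\otimes\phi_R)$. Hence $\tau=\pi\otimes\phi_R$ and $\mathcal T=\mathcal R$, a contradiction. ∎

## Appendix B: Marginals of the filtered channel: Proof of Proposition 5.2

### B.1. Integral representation

Let $V_t=e^{itL}Ve^{-itZ}$. For operators on $A^n$, write $X_t=e^{itZ_{[n]}}Xe^{-itZ_{[n]}}$. Then
$$U=(2\pi n)^{1/4}\int\hat F(t)\,V_t^{\otimes n}G_t\,dt .$$
Put $s=v-u/2$ and $t=v+u/2$. Since $F$ is real,
$$U^\dagger YU=\sqrt{\frac n{2\pi}}\iint\chi(v,u)\;G_s\,(V_s^\dagger)^{\otimes n}\,Y\,V_t^{\otimes n}\,G_t\;dv\,du, \tag{B.1}$$
where $\chi(v,u)=2\pi\hat F(u/2-v)\hat F(u/2+v)$. This kernel is even in $v$. The filter is supported in an interval of size $O(\ell)$ around zero, so Plancherel's identity and Cauchy–Schwarz give
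$$\int\chi(v,0)\,dv=1,\qquad\int|\chi(v,u)|\,dv\le1,\qquad\int|\chi(v,u)-\chi(v,0)|\,dv=O(\ell|u|). \tag{B.2}$$

Let $u_0>0$ be a small constant, fixed in B.2 independently of the filter. Both filters obey $\int_{|t|>u_0/2}|\hat F|=O(n^{-10})$. For the narrow filter, this determines how large $C$ must be. By (N1), we may restrict all integrals to $|u|,|v|\le u_0$ at a cost $O_4(1/n)$. We abbreviate
$$\langle\!\langle h\rangle\!\rangle=\sqrt{\frac n{2\pi}}\iint_{|u|,|v|\le u_0}\chi(v,u)\,h(v,u)\,dv\,du .$$

### B.2. Normalization

By (5.1), $V^\dagger e^{iuL}V=e^{iuZ}-u^2\Gamma/2+O(|u|^3)$. Therefore $V_s^\dagger V_t=e^{ivZ}w(u)e^{-ivZ}$ with
$$w(u)=\mathbb 1-\frac{u^2}2\Gamma+O(|u|^3)=\Big(1-\frac{gu^2}2\Big)\mathbb 1+\frac{gu^2}2\Big(\mathbb 1-\frac\Gamma g\Big)+O(|u|^3).$$
Choose $u_0$ small enough that $\|w(u)-\mathbb 1\|\le1/2$, and that both $w(u)$ and $e^{-u^2\Gamma/2}$ have norm $\|\cdot\|_{(4)}$ at most $e^{-cu^2}$, for $|u|\le u_0$ and some $c>0$. This is possible because $r<1$. Define
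$$b(v,u)=G_s(V_s^\dagger V_t)^{\otimes n}G_t,\qquad b_0(v,u)=\big(\overline\Gamma^{1/2}e^{-nu^2\overline\Gamma/2}\big)_v .$$
Telescoping gives $w(u)^{\otimes n}-e^{-nu^2\overline\Gamma/2}=O_4(n|u|^3e^{-cnu^2})$. Also $G_{\pm u/2}=\overline\Gamma^{1/4}+O_3(|u|+1/n)$ by (N2) and (5.2). After decreasing $c$, we obtain
$$b_0=O_4(e^{-cnu^2}),\qquad b-b_0=O_3(n^{-1/2}e^{-cnu^2}). \tag{B.3}$$
The operator $b_0$ is even in $u$. For every $v$, the Gaussian integral gives
$$\sqrt{\frac n{2\pi}}\int_{\mathbb R}b_0(v,u)\,du=\mathbb 1, \tag{B.4}$$
and the range $|u|>u_0$ contributes an exponentially small amount. Setting $Y=\mathbb 1$ in (B.1) and using (B.2)–(B.4), we find $M=\mathbb 1+O_3(\ell/\sqrt n)$. By power series, $M^{\pm1/2}=\mathbb 1+O_3(\ell/\sqrt n)$ as well.

### B.3. Separating the observed sites

Define the $k$-site operator
$$y(v,u)=(V_s^\dagger)^{\otimes k}\,Y\,V_t^{\otimes k}\,\big[(V_s^\dagger V_t)^{\otimes k}\big]^{-1}.$$
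It is smooth on the domain of integration, with derivatives bounded uniformly in $n$. Moreover, $y(v,0)=(\mathcal N_v^\dagger)^{\otimes k}(Y)$. Write $y_0=y(0,0)$.

By (N3), moving $y$ past $G_s$ turns the operator in (B.1) into $yb+O_3(n^{-1}e^{-cnu^2})$. Hence
$$U^\dagger YU=y_0M+\langle\!\langle(y-y_0)b\rangle\!\rangle+O_3(1/n).$$
A second use of (N3) moves $y_0$ past $M^{-1/2}$:
$$\mathcal F^\dagger(Y)=y_0+M^{-1/2}\langle\!\langle(y-y_0)b\rangle\!\rangle M^{-1/2}+O_2(1/n). \tag{B.5}$$
In the estimates below, each factor $|u|$ inside the brackets contributes $O(n^{-1/2})$, by (B.3).

### B.4. The narrow filter

Here $\mathcal T_v=\mathcal T$, so $y(v,0)=y_0$ and $y-y_0=u\,\partial_uy(v,0)+O(u^2)$. By (B.3),
$$\langle\!\langle(y-y_0)b\rangle\!\rangle=\langle\!\langle u\,\partial_uy(v,0)\,b_0\rangle\!\rangle+O_3(1/n).$$
The first term on the right vanishes, because $\chi$ and $b_0$ are both even in $u$. With (B.5), this proves part 2.

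### B.5. The wide filter

Now $\chi(v,u)=\ell\,\chi_f(\ell v,\ell u)$ for a fixed Schwartz function $\chi_f$. Each factor $|v|$ inside the brackets therefore contributes $O(1/\ell)=O(n^{-1/3})$. The first three moments of the kernel are
$$\int\chi\,dv=\int F(x)^2e^{-iux}dx=1+O(\ell^2u^2),$$
$$\int v\chi\,dv=0,\qquad\int v^2\chi\,dv=\frac\zeta{\ell^2}+O(|u|/\ell).$$
The first estimate uses $\int xF^2=0$.

Taylor's theorem gives
$$y-y_0=u\,y_u+v\,y_v+\tfrac12v^2y_{vv}+O(|v|^3+|uv|+u^2),$$
with derivatives taken at the origin. The remainder contributes $O_3(n^{-5/6})$ to the bracket in (B.5), and so does replacing $b$ by $b_0$. By (N2),
$$b_0(v,u)=b_0(0,u)+iv\,[Z_{[n]},b_0(0,u)]+O_2(v^2e^{-cnu^2}). \tag{B.6}$$
Three terms remain.

1. The second moment and (B.4) give $\langle\!\langle v^2b_0(0,u)\rangle\!\rangle=\zeta\ell^{-2}\,\mathbb 1+O_4(n^{-5/6})$. By (B.6), $\langle\!\langle v^2b_0\rangle\!\rangle=\zeta\ell^{-2}\,\mathbb 1+O_2(n^{-5/6})$.
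2. Since $\chi$ is even in $v$, (B.6) gives
$$\langle\!\langle vb_0\rangle\!\rangle=i\big[Z_{[n]},\langle\!\langle v^2b_0(0,u)\rangle\!\rangle\big]+O_2(1/n).$$
This is $O_2(n^{-5/6})$ by the previous item and (N2).
3. In $\langle\!\langle ub_0\rangle\!\rangle$, replacing $b_0(v,u)$ by $b_0(0,u)$ costs $O_2(n^{-5/6})$. The constant term of the zeroth moment then contributes nothing, by parity in $u$. The rest is $O_4(\ell^2n^{-3/2})=O_4(n^{-5/6})$.

Altogether, $\langle\!\langle(y-y_0)b\rangle\!\rangle=\epsilon_ny_{vv}+O_2(n^{-5/6})$. The factors $M^{-1/2}=\mathbb 1+O_3(n^{-1/6})$ in (B.5) change this by $O_2(n^{-5/6})$. This proves part 1. ∎
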